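# A sharp lower bound for rejection sampling with an unknown supremum

Claude

*Autonomous unpublished manuscript*

## Summary

Empirical supremum rejection sampling replaces the unknown supremum $C$ of a density ratio by the largest ratio seen so far. We find how far it can be improved in the worst case. If $C$ is finite and the running maximum starts at $c\in(0,C]$, then any event that has probability $\alpha$ for an infinite exact random sample has probability at most $\alpha^{c/C}$ for the output. Conversely, suppose that the candidate distribution has a Lebesgue density and that the ratio is an unnormalised black box. Then no algorithm that returns evaluated points at the asymptotic cost of ideal rejection sampling has a smaller worst case at any $\alpha$, even if it chooses those points adaptively and reorders them. For algorithms of this cost that use independent candidates, we also construct a continuous unimodal ratio on which convergence is arbitrarily slow, and we find the exact minimax bound for several targets. The upper bound extends to Gibbs samplers with uniformly bounded ratios.

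*Some key words*: Accept-reject; Gibbs sampler; Minimax bound; Monte Carlo; Power function; Sample maximum.

## 1. Introduction

Suppose that we can simulate from a candidate distribution $G$ and can evaluate a ratio $w$ proportional to $dF/dG$, where $F$ is the target. If the supremum $C$ of $w$ is known, then keeping each candidate $X$ with probability $w(X)/C$ gives an exact random sample from $F$. We call this the ideal sampler. Caffo et al. (2002) proposed learning $C$ during the run. With a starting value $c\in(0,C]$, their method is as follows.

**Algorithm 1** (*Empirical supremum rejection sampling*). Put $\hat C_1=c$ and repeat for $j=1,2,\ldots$

*Step* 1. Draw a fresh candidate $X_j$ from $G$.

*Step* 2. Return $X_j$ with probability $\min\{1,w(X_j)/\hat C_j\}$.

*Step* 3. Put $\hat C_{j+1}=\max\{\hat C_j,w(X_j)\}$.

Caffo et al. run this method and the ideal sampler on common random numbers. They show that the two disagree finitely often when the target is discrete, and study the limiting behaviour of averages in general. They also suggest replacing $\hat C_j$ by an upper confidence limit, with the aim of making the whole sample exact with high probability. Their analysis does not say how far the whole output can be from a random sample, or whether a more elaborate method would do better at the same cost.

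We answer both questions. If $C\leqslant rc$, the entire output of Algorithm 1 is no easier to tell from a random sample than a single exponential variable of rate 1 is from one of rate $r$. When $G$ has a Lebesgue density and the normalising constant is unknown, every algorithm that returns evaluated points at the ideal asymptotic cost has a worst case at least this bad. Algorithm 1 is therefore exactly minimax in that class, for all $r$ and all significance levels at once.

The closest earlier lower bounds concern one draw. Block & Polyanskiy (2023) determine, up to logarithmic factors, how many candidates are needed to select an approximate draw. Shin et al. (2026) find the exact minimax error of one draw for bounded ratios, and attain it without knowing the bound. We borrow their device of a heavily weighted set that the candidates rarely visit. Achddou et al. (2019) bound the cost of a long exact sample, but assume known Hölder constants, and Raff et al. (2023) combine the empirical supremum with fitted candidates while relying on the original analysis.

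Comparing distributions by power functions goes back to Blackwell (1953) and is developed by Dong et al. (2022). The curve $\alpha^{1/r}$ occurs in Awan & Rao (2023), who use it to compare the geometric running times of two exact rejection samplers. Our bound for several targets resembles the concurrent composition theorem of Vadhan & Zhang (2023), although we prove it directly.

Section 2 defines the competing algorithms, and § 3 contains the main results. In § 4 we treat several targets and Gibbs sampling. An example in § 5 is followed by a short discussion in § 6.

## 2. Sampling without the supremum

Let $w\geqslant0$ have integral $z=\int w\,dG>0$, so that $dF=w\,dG/z$, and let $C$ be its essential supremum under $G$. The ideal sampler uses $C/z$ evaluations of $w$ per returned value on average.

A *sampler* is any randomised rule that evaluates $w$ at successive points and returns an infinite sequence $\tilde Y_1,\tilde Y_2,\ldots$, each term being a point already evaluated. It may know $G$, may choose each point in the light of earlier evaluations, and may delay, reorder or repeat points. It is *passive* if the evaluation points are independent draws from $G$.

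Let $N_n$ be the number of evaluations made when $\tilde Y_n$ is returned. The sampler has *cost factor at most* $K$ at $w$ if
$$
\mathrm{pr}(N_n\leqslant K'nC/z)\to1\quad(n\to\infty)
$$
for every $K'>K$. It is *efficient* at $w$ if this holds with $K=1$. Efficiency permits any pilot run of fixed length, and any search for the supremum that uses $o(n)$ evaluations.

A *threshold rule* is Algorithm 1 with $\hat C_j$ replaced in Step 2 by some finite $B_j\geqslant\hat C_j$ that depends on the earlier candidates and decisions. We require it to return infinitely many values almost surely. The maximum is always updated at every candidate.

Since $\hat C_j\to C$ almost surely, the rule $B_j=K\hat C_j$ with $K\geqslant1$ has conditional acceptance probabilities tending to $z/(KC)$. The strong law for bounded martingale differences gives $N_n/n\to KC/z$. In particular Algorithm 1 is efficient. So is the confidence limit rule of Caffo et al., because its threshold also tends to $C$.

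Write $P$ for the law of the infinite output and $Q$ for that of an infinite random sample from $F$. We measure their discrepancy by
$$
\pi(\alpha;w)=\sup\{P(A):Q(A)\leqslant\alpha\}.
$$
This is the largest true error rate of a procedure whose error rate would be at most $\alpha$ with exact simulation. The total variation distance is $\|P-Q\|=\sup_\alpha\{\pi(\alpha;w)-\alpha\}$.

We use three assumptions.

*Assumption* 1. The supremum is finite, and a number $c\in(0,C]$ is given.

*Assumption* 2. Apart from given bounds on $C$, the sampler learns about $w$ only by evaluating it. In particular, $z$ is unknown.

*Assumption* 3. The distribution $G$ has a Lebesgue density on $\mathbb R^d$.

One may take $c$ to be the largest ratio in a pilot run, provided it is positive. Assumptions 2 and 3 are needed only for the lower bounds. Let $\mathcal W_r$ be the class of ratios with $c\leqslant C\leqslant rc$.

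## 3. The minimax discrepancy

Each time a candidate overshoots the threshold, the running maximum rises by at least the factor of the overshoot. The product of these factors is therefore at most $C/c$, and this alone controls the whole output.

**Theorem 1.** *Under Assumption* 1, *every threshold rule, and in particular Algorithm* 1, *satisfies*
$$
P(A)\leqslant Q(A)^{c/C}\tag{1}
$$
*for every measurable set $A$ of infinite sequences.*

*Proof.* Changing $w$ on a null set, we may assume that $w\leqslant C$. Let $\xi_j=(X_j,I_j)$, where $I_j$ indicates acceptance, and let $k_j=\max\{1,w(X_j)/B_j\}$. Then $k_j\leqslant\hat C_{j+1}/\hat C_j$, so $\prod_jk_j\leqslant C/c$ along every path.

Define a second law $\mathrm{pr}^*$ by multiplying the conditional law of each $\xi_j$, given the past, by $k_j$ and renormalising. By Lemma A2 in the Appendix, $\mathrm{pr}(H)\leqslant\mathrm{pr}^*(H)^{c/C}$ for every event $H$ determined by finitely many $\xi_j$.

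Under $\mathrm{pr}^*$, the law of $X_j$ given the past and $I_j=1$ is proportional to
$$
\min(1,w/B_j)\max(1,w/B_j)\,dG=w\,dG/B_j,
$$
and so equals $F$. Let $A$ depend on the first $n$ values, and let $H_J$ be the event that $n$ values have been returned by step $J$ and satisfy $A$. The conditional $Q$-probability of $A$, evaluated at the values returned by step $j$, is a nonnegative $\mathrm{pr}^*$-martingale in $j$. It starts at $Q(A)$ and equals 1 at step $J$ on $H_J$. Hence $\mathrm{pr}^*(H_J)\leqslant Q(A)$, and letting $J\to\infty$ gives (1).

A general $A$ can be approximated in the measure $P+Q$ by sets depending on finitely many values. □

Applying (1) to $A$ and its complement shows that $P$ and $Q$ have the same null sets. Moreover, every finite-sample tail bound for random samples carries over with its logarithm multiplied by $c/C$, including bounds that hold uniformly over time or over a class of functions.

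Our main result is that (1) cannot be improved by changing the algorithm.

**Theorem 2.** *Let Assumptions* 1–3 *hold and let $0<\alpha<1$.*

(i) *Suppose that a sampler has cost factor at most $K$ at a ratio $w_0$ with supremum $C_0$. For every $r\geqslant\max(1,K)$ and $\varepsilon>0$ there is a ratio $w$ with supremum $rC_0$, equal to $w_0$ outside a set of $G$-probability less than $\varepsilon$, such that*
$$
\pi(\alpha;w)\geqslant\alpha^{K/r}-\varepsilon .
$$

(ii) *For $1\leqslant K\leqslant r$,*
$$
\inf\ \sup_{w\in\mathcal W_r}\pi(\alpha;w)=\alpha^{K/r},\tag{2}
$$
*where the infimum is over all samplers with cost factor at most $K$ throughout $\mathcal W_r$. It is attained by the rule $B_j=K\hat C_j$, which for $K=1$ is Algorithm* 1.

The proof is in the Appendix. The competitors in (2) may be tailored to $r$ and $\alpha$, whereas the optimal rule uses neither.

For $r>1$, the function $\alpha^{1/r}-\alpha$ is greatest at $\alpha=r^{-r/(r-1)}$. Thus, among efficient samplers,
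$$
\inf\ \sup_{w\in\mathcal W_r}\|P-Q\|=(1-r^{-1})\,r^{-1/(r-1)}.\tag{3}
$$
Table 1 gives some values.

Table 1. *Minimax values* (2) *and* (3) *for efficient samplers*

| | $r=1.01$ | $r=1.1$ | $r=1.5$ | $r=2$ | $r=10$ |
|---|---|---|---|---|---|
| True error rate, $\alpha=0.05$ | 0.052 | 0.066 | 0.136 | 0.224 | 0.741 |
| True error rate, $\alpha=0.001$ | 0.0011 | 0.0019 | 0.010 | 0.032 | 0.501 |
| Total variation distance | 0.004 | 0.035 | 0.148 | 0.250 | 0.697 |

For efficient samplers, part (i) is sharp at every $w_0$. Start Algorithm 1 at the maximum $\hat c$ of $c$ and $m$ pilot ratios. For $w$ as in (i), Theorem 1 gives
$$
\pi(\alpha;w)\leqslant E\{\alpha^{\hat c/(rC_0)}\}+m\varepsilon,
$$
with the expectation taken under $w_0$. This tends to $\alpha^{1/r}$ as $\varepsilon\to0$ and then $m\to\infty$.

Smoothness alone does not help. We show in the Appendix that $w$ can be taken smooth if $w_0$ is. For passive samplers on the line, $\log w$ can also be taken smooth and unimodal, which is the setting in which Caffo et al. derive their confidence limit. That modification may help for a particular target, but it leaves the worst case unchanged.

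The unfavourable ratio in Theorem 2 depends on $\varepsilon$. We end this section with a lower bound for one fixed ratio. Let $\Delta_n$ be the total variation distance between $Q$ and the law of $(\tilde Y_{n+1},\tilde Y_{n+2},\ldots)$. For Algorithm 1, applying (1) after the $n$th returned value and using $u^s-u\leqslant1-s$ gives
$$
\Delta_n\leqslant E(1-\hat C_{n+1}/C)\to0 .
$$
No efficient passive sampler can guarantee a rate for this convergence.

**Theorem 3.** *Let $G$ be uniform on $[-1,1]$, let $r>1$, and let $a_n>0$ tend to zero. Under Assumptions* 1 *and* 2, *for every passive sampler that is efficient throughout $\mathcal W_r$ there is a continuous unimodal $w$, with $c\leqslant w\leqslant rc$, such that $\Delta_n\geqslant a_n$ for infinitely many $n$.*

The proof is in the Appendix. However the output is coupled to a random sample $\{Y_i\}$, we have $\Delta_n\leqslant\sum_{i>n}\mathrm{pr}(Y_i\neq\tilde Y_i)$. Given positive summable $b_i$, take $a_n=(\sum_{i>n}b_i)^{1/2}$. Then $\mathrm{pr}(Y_i\neq\tilde Y_i)$ is not $O(b_i)$, although $w$ satisfies all three assumptions of Caffo et al. The rate $i^{-2}$ that they motivate for smooth ratios therefore cannot be secured under those assumptions by any efficient passive sampler. Nor can any rate $i^{-1-\varepsilon}$.

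We have not used the rate $i^{-1}$ in their Lemma A3, which needs a further condition. If $G$ is uniform on $[0,1]$ and $w(x)\propto1-x^{1/2}$, then $C-\hat C_i$ is of order $i^{-1/2}$. The disagreement probability under their coupling is then at least of that order.

## 4. Several targets

Now let the $i$th returned value have its own target $F_i$, candidate $G_i$, ratio $w_i$ and label $\ell_i\in\{1,\ldots,q\}$. All of these may depend on the values returned earlier. Each label keeps its own running maximum, which starts at $c_\ell>0$ and is never reset. Let $Q$ be the law of the process in which each value is drawn exactly from $F_i$. This covers $q$ fixed targets sampled in rounds, and also a Gibbs sampler with $q$ full conditional distributions.

Consider testing whether $q$ independent exponential variables have rates $r_1,\ldots,r_q$, against the alternative that all have rate 1. Let $\beta(\alpha;r_1,\ldots,r_q)$ be the power of the most powerful test of size $\alpha$. For $q=1$ this is $\alpha^{1/r_1}$.

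For fixed targets, a *joint passive sampler* has one independent stream of candidates for each target. It may use everything observed so far to decide which stream to read next and which candidates to return. It is efficient if, for each target, the number of candidates read by the end of round $n$ meets the definition in § 2.

**Theorem 4.** (i) *Let $r_\ell\geqslant1$, and suppose that $w_i\leqslant r_\ell c_\ell$ whenever $\ell_i=\ell$, whatever the history. Then Algorithm* 1, *with one running maximum for each label, satisfies*
$$
P(A)\leqslant\beta\{Q(A);r_1,\ldots,r_q\}\tag{4}
$$
*for every measurable $A$.*

(ii) *Consider $q$ fixed targets satisfying Assumptions* 1–3, *with suprema in $[c_\ell,r_\ell c_\ell]$, where $r_\ell>1$. For every joint passive sampler that is efficient throughout this class, and every $0<\alpha<1$, the supremum of $\pi(\alpha;w_1,\ldots,w_q)$ over the class is at least $\beta(\alpha;r_1,\ldots,r_q)$.*

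The proof is in the Appendix. Thus sharing information between targets brings no worst-case gain over separate copies of Algorithm 1.

Exponential distributions with rates 1 and $r$ have squared Hellinger affinity $1-(r-1)^2/(r+1)^2$. Affinities multiply over independent components, and squared total variation distance is at most one minus the squared affinity. Hence (4) gives
$$
\|P-Q\|^2\leqslant\sum_{\ell=1}^q\left(\frac{r_\ell-1}{r_\ell+1}\right)^2 .\tag{5}
$$

Caffo et al. caution against using their method for the single draws needed by a Gibbs sampler. Part (i) shows that it can be used if the ratios are uniformly bounded and the maxima are carried from one iteration to the next. The resulting chain has the same null sets as the exact chain with the same starting point. Its averages therefore converge almost surely to the correct limits whenever those of the exact chain do.

## 5. Example

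Caffo et al. simulate the random intercept of a logistic-normal model, given a binomial response, using a shifted and scaled $t_3$ candidate. With $q$ clusters there are $q$ such targets. Suppose that each copy of Algorithm 1 starts at the largest ratio in its own discarded pilot run of $m$ candidates. We ask how large $m$ must be for all $q$ infinite outputs together to be close to exact.

Assume that the ratios are positive and that, with constants $a,a',\gamma>0$ common to all targets,
$$
at^\gamma\leqslant G\{w>(1-t)C\}\leqslant a't^\gamma\quad(0<t\leqslant1).\tag{6}
$$
In the logistic-normal model $w$ is smooth, positive and vanishes at infinity. Taylor expansion gives the first inequality with $\gamma=\frac12$. It gives the second if $(\log w)''\neq0$ at each global maximum. For fixed parameters and bounded cluster sizes there are finitely many distinct targets, so common constants exist.

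**Proposition 1.** *Under the first inequality in* (6),
$$
\|P-Q\|\leqslant\{q\,\Gamma(1+2/\gamma)\}^{1/2}(am)^{-1/\gamma}.
$$
*Under both inequalities, $\|P-Q\|\to1$ if $m\to\infty$ and $m/q^{\gamma/2}\to0$.*

The proof is in the Appendix. For $\gamma=\frac12$ the bound is $(24q)^{1/2}/(am)^2$, and the critical pilot length for Algorithm 1 is of order $q^{1/4}$. Adding disagreement probabilities of order $i^{-2}$ over $i>m$ and over clusters would give only $q/m$, and so would call for pilots much longer than $q$.

## 6. Discussion

For an unnormalised black-box ratio and a continuous candidate distribution, the running maximum already gives the best possible worst-case guarantee at the ideal asymptotic cost. Confidence limits, numerical searches and the reuse of rejected candidates cannot lower it. By (2), extra computing effort is best spent, in the same sense, on multiplying the threshold by a constant.

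The lower bounds rest on a narrow peak that leaves no trace elsewhere in $w$. They do not apply when the normalising constant, a modulus of continuity or log-concavity is known. Theorem 2 allows adaptive evaluation, but we have proved Theorems 3 and 4(ii) only for passive samplers.

## Appendix

### *Technical details*

**Lemma A1.** *Let $0<\sigma\leqslant1$, and let $U$ and $k$ be random variables with $0\leqslant U\leqslant1$ and $1\leqslant k\leqslant1/\sigma$. Then $E(U^{\sigma k})\leqslant\{E(kU)/E(k)\}^\sigma$.*

*Proof.* Put $\mu=E(kU)/E(k)\leqslant1$. The case $\mu=0$ is trivial. For $\sigma\leqslant t<1$ and $u\geqslant0$, the weighted arithmetic-geometric mean inequality gives
$$
u^t=(u\mu^{\sigma-1})^t\{\mu^{(1-\sigma)t/(1-t)}\}^{1-t}\leqslant tu\mu^{\sigma-1}+(1-t)\mu^{(1-\sigma)t/(1-t)}.
$$
The last exponent is at least $\sigma$, so
$$
u^t\leqslant\mu^\sigma+t\mu^{\sigma-1}(u-\mu).
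$$
This also holds for $t=1$. Put $u=U$ and $t=\sigma k$ and take expectations, noting that $E\{k(U-\mu)\}=0$. □

**Lemma A2.** *Let $\xi_1,\ldots,\xi_J$ have law $\mathrm{pr}$. Let $\ell_j\in\{1,\ldots,q\}$ be a function of $\xi_1,\ldots,\xi_{j-1}$, and let $k_j\geqslant1$ be a function of $\xi_1,\ldots,\xi_j$. Suppose that $\prod_{j:\ell_j=\ell}k_j\leqslant r_\ell$ for each $\ell$ along every path. Define $\mathrm{pr}^*$ by multiplying the conditional law of each $\xi_j$ by $k_j$ and renormalising. Then, for every event $H$,*
$$
\mathrm{pr}(H)\leqslant\beta\{\mathrm{pr}^*(H);r_1,\ldots,r_q\}.
$$
*In particular, $\mathrm{pr}(H)\leqslant\mathrm{pr}^*(H)^{1/r_1}$ when $q=1$.*

*Proof.* For $s\in(0,1]^q$, let $\nu_s$ be the law on $(0,1)^q$ with independent coordinates having distribution functions $v_\ell^{s_\ell}$. Let $b(u,s)$ be the largest $\nu_s$-measure of a set of volume at most $u$. Transforming the exponential variables $T_\ell$ to $\exp(-r_\ell T_\ell)$ shows that $\beta(u;r_1,\ldots,r_q)=b(u,s^{(0)})$, where $s^{(0)}=(1/r_1,\ldots,1/r_q)$.

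By the Neyman–Pearson lemma, the maximum is attained by the set $R(u,s)$ of volume $u$ on which $\sum_\ell(1-s_\ell)\log v_\ell$ lies below its $u$-quantile under the uniform law. If every $s_\ell=1$, take $R(u,s)=\{v_1\leqslant u\}$. These sets are jointly measurable in $(u,s,v)$.

Put $u_j=\mathrm{pr}^*(H\mid\xi_1,\ldots,\xi_j)$. Obtain $s^{(j)}$ from $s^{(j-1)}$ by multiplying coordinate $\ell_j$ by $k_j$, so that $s^{(j)}\in(0,1]^q$. We show that $b(u_j,s^{(j)})$ is a supermartingale under $\mathrm{pr}$.

Condition on $\xi_1,\ldots,\xi_{j-1}$, and write $E$ for conditional expectation under $\mathrm{pr}$. Then $u_{j-1}=E(k_ju_j)/E(k_j)$. Put $\ell=\ell_j$ and $\sigma=s^{(j-1)}_\ell$. Let $v'$ denote the other coordinates, whose law $\nu'$ is the same under $s^{(j-1)}$ and $s^{(j)}$. Let $\lambda(v')$ be the length of the section of $R(u_j,s^{(j)})$ at $v'$.

Coordinate $\ell$ has a nonincreasing density, so
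$$
b(u_j,s^{(j)})\leqslant\int\lambda(v')^{\sigma k_j}\,d\nu'(v').
$$
Put $\bar\lambda(v')=E\{k_j\lambda(v')\}/E(k_j)$. Fubini's theorem and Lemma A1 give
$$
E\{b(u_j,s^{(j)})\}\leqslant\int\bar\lambda(v')^\sigma\,d\nu'(v').
$$
The right-hand side is the $\nu_{s^{(j-1)}}$-measure of $\{v:v_\ell\leqslant\bar\lambda(v')\}$. This set has volume $E(k_ju_j)/E(k_j)=u_{j-1}$, so its measure is at most $b(u_{j-1},s^{(j-1)})$, as required.

Finally, $u_J$ is the indicator of $H$, and so is $b(u_J,s^{(J)})$. Hence $\mathrm{pr}(H)\leqslant b(u_0,s^{(0)})$. □

**Lemma A3.** *Under Assumptions* 1–3, *let a sampler have cost factor at most $K$ at $w_0$, which has supremum $C_0$ and integral $z_0$. Fix $r\geqslant1$, $0<\alpha<1$, $\varepsilon>0$ and an integer $n_0\geqslant0$. For every sufficiently small $\delta>0$ there is a set $D$, with $0<G(D)<\delta$, that has the following property. If a bounded ratio $w$ satisfies*
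$$
w=w_0\ \text{outside }D,\qquad\int_Dw\,dG\geqslant(1-\delta)rC_0G(D),\tag{A1}
$$
*then some event $A$, not involving the first $n_0$ values, has $Q(A)\leqslant\alpha$ and $P(A)\geqslant\alpha^{K/r}-\varepsilon$ under $w$. For a passive sampler, every $D$ with $0<G(D)<\delta$ has this property.*

*Proof.* Choose $K'>K$ with $\alpha^{K'/r}>\alpha^{K/r}-\varepsilon$. For $0<p<\delta$, put
$$
x=\frac{(1-\delta)rC_0p}{z_0},\qquad n=n_0+\left\lceil\frac{\log(1/\alpha)}{\log(1+x)}\right\rceil,\qquad M=\left\lfloor\frac{K'nC_0}{z_0}\right\rfloor .
$$
As $\delta\to0$, uniformly in $p<\delta$, we have $n\to\infty$ and $Mp\to(K'/r)\log(1/\alpha)$. Write $\mathrm{pr}_0$ for probability under $w_0$. For small $\delta$ and all $p<\delta$,
$$
(1-p)^M-\mathrm{pr}_0(N_n>M)>\alpha^{K/r}-\varepsilon.\tag{A2}
$$

Let $G(D)=p$, and let $A$ be the event that values $n_0+1,\ldots,n$ all avoid $D$. By (A1), $1-F(D)\leqslant(1+x)^{-1}$, so $Q(A)\leqslant\alpha$.

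Run the sampler under $w_0$ and $w$ with the same random numbers. Suppose that the first run has $N_n\leqslant M$ and that its first $M$ evaluation points avoid $D$. Then the runs agree until the $n$th value is returned, and $A$ occurs. Thus
$$
P(A)\geqslant\mathrm{pr}_0(\text{the first }M\text{ evaluation points avoid }D)-\mathrm{pr}_0(N_n>M).\tag{A3}
$$
For a passive sampler the first term is at least $(1-p)^M$, and (A2) completes the proof.

For a general sampler, take $p$ rational and $L$ large with $pL$ an integer. Use quantiles of the first coordinate to cut $\mathbb R^d$ into $L$ slabs of equal $G$-probability. Let $D$ be the union of $pL$ slabs chosen uniformly without replacement. The run under $w_0$ is independent of $D$, and its first $M$ points occupy at most $M$ slabs. The average over $D$ of the first term in (A3) is therefore at least
$$
\prod_{i=0}^{M-1}\left(1-\frac{pL}{L-i}\right),
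$$
which tends to $(1-p)^M$ as $L\to\infty$. Since (A2) is strict, some $L$ and some $D$ suffice. □

*Proof of Theorem* 2. For (i), apply Lemma A3 with $n_0=0$ and $\delta<\varepsilon$, and put $w=rC_0$ on $D$. Taking $w_0\equiv c$ gives the lower bound in (ii).

For the upper bound, the rule $B_j=K\hat C_j$ has cost factor at most $K$. It is also a threshold rule for the starting value $\min(Kc,C)$. Theorem 1 therefore applies with exponent $\min(Kc/C,1)\geqslant K/r$. □

To obtain the smooth versions mentioned in § 3, let $0\leqslant\phi\leqslant1$ be smooth, vanish outside $D$ and satisfy $G(\phi=1)\geqslant(1-\delta/2)G(D)$. Then $w=w_0+(rC_0-w_0)\phi$ satisfies (A1).

For a passive sampler on the line, let $\log w_0$ be smooth and unimodal, with its mode in the support of $G$. Take $D$ to be an interval around the mode on which $w_0\geqslant(1-\delta/2)C_0$. Take $\phi$ as above, unimodal and equal to 1 near the mode. Then $w=w_0\{1+(r-1)\phi\}$ satisfies (A1), has supremum $rC_0$, and has a smooth unimodal logarithm.

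*Proof of Theorem* 3. Choose $c=c_1<c_2<\cdots$ with limit $rc$, and put $w_1\equiv c$. Suppose that $w_k$ is continuous, even, nonincreasing in $|x|$ and equal to $c_k$ near zero. Put
$$
r_k=c_{k+1}/c_k,\qquad\varepsilon_k=\tfrac12\left(2^{-1/r_k}-\tfrac12\right)>0,
$$
and choose $n_k\geqslant k$ with $a_{n_k}\leqslant\varepsilon_k$.

Apply Lemma A3 at $w_k$, with $K=1$, $r=r_k$, $\alpha=\frac12$, $\varepsilon=\varepsilon_k$ and $n_0=n_k$, to obtain $\delta_k<1$. Choose $0<p_k<\delta_k$ so that $w_k=c_k$ on $D_k=[-p_k,p_k]$. Let $w_{k+1}$ equal $w_k$ outside $D_k$, equal $c_{k+1}$ for $|x|\leqslant(1-\delta_k)p_k$, and be linear in between.

The sets $D_k$ are nested, and $w_k$ increases uniformly to a continuous unimodal $w$ with $c\leqslant w\leqslant rc$. For every $k$ we have $w=w_k$ outside $D_k$ and $w\geqslant w_{k+1}$, so (A1) holds at stage $k$. Hence
$$
\Delta_{n_k}\geqslant2^{-1/r_k}-\varepsilon_k-\tfrac12=\varepsilon_k\geqslant a_{n_k}.\qquad\square
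$$

*Proof of Theorem* 4. For (i), repeat the proof of Theorem 1, giving each candidate the label of the value being sought. Every value is returned in finite time, because each of its candidates is accepted with probability at least $\int w_i\,dG_i/(r_\ell c_\ell)>0$. The factors $k_j$ with label $\ell$ have product at most $r_\ell$. Under $\mathrm{pr}^*$, the $i$th accepted value has conditional law $F_i$. Lemma A2 and the continuity of $\beta$ in $\alpha$ now give (4).

For (ii), rescale so that every $c_\ell=1$. Let $\eta$ be the reciprocal of a large integer, let $\mathcal T=\{\eta,2\eta,\ldots,1/\eta\}$, and put $p_0=1$. We choose sets $D_\ell$, with $G_\ell(D_\ell)=p_\ell>0$, in turn. In problem $\ell$, for $0\leqslant\ell\leqslant q$, ratio $k$ equals $r_k$ on $D_k$ and 1 elsewhere if $k\leqslant\ell$, and is identically 1 if $k>\ell$.

By efficiency in problem $\ell-1$, we can choose $p_\ell\leqslant\eta^2p_{\ell-1}/2$ so that the following holds in that problem with probability at least $1-\eta$. For all $t\in\mathcal T$ and $k\geqslant\ell$, at most $(t+\eta)/p_\ell$ candidates are read from stream $k$ by the end of round $\lfloor t/p_\ell\rfloor$.

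Run all the problems on the same streams and random numbers. Let $\tau_\ell$ be the position of the first candidate of stream $\ell$ that lies in $D_\ell$. These variables are independent and geometric. For $k>\ell$, the probability that $\tau_k\leqslant2/(\eta p_\ell)$ is at most $\eta$. Outside an event of probability at most $q^2\eta$, none of these early arrivals occurs and all the efficiency events hold.

Let $S_\ell$ be the first round of problem $q$ in which the value for target $\ell$ lies in $D_\ell$. Work outside the exceptional event, and suppose that $p_\ell\tau_\ell>t+\eta$ for some $t\in\mathcal T$. Up to round $\lfloor t/p_\ell\rfloor$, the run for problem $\ell-1$ reads no candidate in $D_\ell,\ldots,D_q$ from the corresponding streams. It therefore coincides with the run for problem $q$, and $p_\ell S_\ell>t$. Consequently
$$
p_\ell S_\ell\geqslant\min(p_\ell\tau_\ell-2\eta,\,1/\eta)\quad(\ell=1,\ldots,q).
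$$

As $\eta\to0$, the $p_\ell\tau_\ell$ converge in law to independent exponential variables of rate 1. Under $Q$, the $p_\ell S_\ell$ converge to independent exponential variables of rates $r_\ell$.

The most powerful test of size $\alpha'<\alpha$ for the exponential variables rejects when $\sum_\ell(r_\ell-1)T_\ell>x$, for some $x$. For $A=\{\sum_\ell(r_\ell-1)p_\ell S_\ell>x\}$ we thus have $Q(A)\to\alpha'$ and $\liminf P(A)\geqslant\beta(\alpha';r_1,\ldots,r_q)$. Let $\alpha'\uparrow\alpha$. □

*Proof of Proposition* 1. For the pilot maximum $\hat c$ of any one target,
$$
E\{(1-\hat c/C)^2\}\leqslant\int_0^\infty2t\exp(-amt^\gamma)\,dt=\Gamma(1+2/\gamma)(am)^{-2/\gamma}.
$$
Apply (5) conditionally on the pilots, use $(r-1)/(r+1)\leqslant1-1/r$, and average using Jensen's inequality. This proves the first claim.

For the second, fix a target and put
$$
t=m^{-1/\gamma},\qquad D=\{w>(1-t)C\},\qquad D'=\{w>(1-2t)C\}.
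$$
By (6), $C/z\leqslant2^{1+\gamma}/a$. Hence $D$ and $D'$ have probabilities of exact order $1/m$ under both $G$ and $F$, uniformly over targets.

The running maximum changes only when a value is returned. If it equals $b$, the next value therefore has law proportional to $\min(w,b)\,dG$ (Tierney, 1994). Let $\theta(b)$ be the probability of $D$ under this law. For $b'>b$, the ratio $\min(w,b')/\min(w,b)$ is nondecreasing in $w$. Thus $\theta$ is nondecreasing and $\theta(b)\leqslant F(D)$. Likewise the probability of $D'$ is at most $F(D')$. For $b\leqslant(1-2t)C$ and large $m$,
$$
\theta(b)\leqslant\frac{(1-2t)C\,G(D)}{z-2tC\,G(D')}\leqslant\frac{(1-t)F(D)}{1-O(t/m)}\leqslant(1-t/2)F(D).
$$

Let $A_i$ be the event that the first $i$ values avoid $D$, and let $b_i$ be the running maximum before the $i$th value. Telescoping gives
$$
P(A_m)-Q(A_m)=\sum_{i=1}^m\{1-F(D)\}^{m-i}\,E\big[\{F(D)-\theta(b_i)\}1_{A_{i-1}}\big].
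$$
Each integrand is nonnegative. With probability at least $\{1-G(D')\}^m\{1-F(D')\}^m$, the pilot and the first $m$ values all avoid $D'$, and then each integrand is at least $tF(D)/2$. This probability, $\{1-F(D)\}^m$ and $mF(D)$ are all bounded away from zero for large $m$. Hence $P(A_m)-Q(A_m)\geqslant\kappa t$ for some $\kappa>0$ common to all targets.

Count the targets for which $A_m$ occurs. The count has variance at most $q/4$ under both $P$ and $Q$, and its two means differ by at least $\kappa qt$. If $m/q^{\gamma/2}\to0$ then $qt^2\to\infty$, and Chebyshev's inequality gives $\|P-Q\|\to1$. □
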